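# Multiple Differencing Doubles the Sample Threshold of the Debiased LASSO for Bernoulli Design Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiple differencing, due to Zantye, Rajwade and Srivastava, removes the mean of a design matrix by subtracting randomly paired rows, and averages the debiased LASSO over $K$ pairings. We determine how much of the loss from pairing this average can repair. We consider $n\times p$ i.i.d. Bernoulli matrices with entry variance $v$, Gaussian noise of variance $\sigma^2$, sparsity $\log p\ll s\ll p$, and $n\sim c\,s\log(p/s)$. For $c>4$ and strong signals with equal non-zero entries, the least mean squared error on the support is asymptotic to
$$\frac{(1+1/K)\,\sigma^2}{v\,\{n-4s\log(p/s)\}}.$$
The minimum is over all penalties and all convex weights, even those chosen by an oracle, when $\log K=o(s)$. For $c<4$, no such choice does asymptotically better than omitting the LASSO. For equal weights and polynomially bounded signals, the lower bounds hold for every $K$. Subtracting sample means instead replaces the constant 4 by 2. Above these thresholds, and for fixed $K$, we prove coordinate-wise asymptotic normality for every deterministic $s$-sparse signal. Finally, for noiseless non-negative signals and $2<c<4$, we show that exponentially many random pairings are needed before $\ell_1$ minimization succeeds on even one, and we find the exact exponent.

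## 1 INTRODUCTION

The LASSO estimates an $s$-sparse vector $x^*\in\mathbb R^p$ from measurements $z=Bx^*+\eta$, where $B$ is an $n\times p$ design matrix and $\eta\sim\mathcal N(0,\sigma^2I_n)$. In single-pixel imaging and pooled testing, a standard model takes the elements of $B$ to be i.i.d. Bernoulli($\theta$). We use this model throughout and write $v:=\theta(1-\theta)$.

**The debiased LASSO:** Adding a weighted sum of residuals to the LASSO estimate yields confidence intervals for individual coordinates [Javanmard and Montanari, 2014, van de Geer et al., 2014, Zhang and Zhang, 2014]. The classical guarantees for random designs assume zero-mean rows and $n\gg s^2\log^2p$.

**The differencing problem:** Zantye et al. [2026] obtain zero-mean rows by subtracting randomly paired rows of $B$. One pairing leaves only $n/2$ rows, so they average the debiased estimates from $K$ pairings. They argue that the average makes effective use of all $n$ measurements, and they ask about other ways of aggregating the estimates.

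In this paper, we show that pairing has two separate costs. It doubles the variance, and averaging reduces this factor to $1+1/K$. It also doubles the sample threshold, from $2s\log(p/s)$ to $4s\log(p/s)$, and averaging does not reduce that factor at all. Theorem 1 gives the lower bound for signals with equal non-zero entries, and Theorem 2 attains it. Theorem 3 finds how many pairings are needed to cross the threshold by selecting the best one in the noiseless problem.

**Earlier work:** For one fit with a Gaussian matrix, the threshold $2s\log(p/s)$ is due to Donoho and Tanner [2009], and the amplification of noise near the threshold to Donoho et al. [2011]. Normality beyond $n\gg s^2\log^2p$ is known for Gaussian designs [Javanmard and Montanari, 2018, Bellec and Zhang, 2022, Celentano et al., 2023]. Han and Shen [2023] prove universality when $n$ and $p$ are proportional. Bellec [2018] bounds the prediction error of one LASSO from below, allowing data-driven penalties.

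For ensembles, Lee et al. [2017] give error rates for averaged debiased estimates, and Koriyama et al. [2024] give exact risks for subsample ensembles with $n$ proportional to $p$. Shadmi et al. [2019] derive recovery guarantees for biased matrices from related centered ones. To our knowledge, none of these works gives a sharp lower bound over all penalties and weights of an ensemble, or an exponent like that of Theorem 3.

## 2 LIMITS OF DEBIASING AFTER A CENTERING OPERATION

We consider sequences of problems with $\theta\in(0,1)$ fixed, $n$ even, and
$$s/p\to0,\qquad \log p=o(s),\qquad \frac{2s\log(p/s)}{n}\to\delta\in(0,\infty).\tag{1}$$
This includes $s\approx p^\alpha$ for every $0<\alpha<1$. The signal is deterministic and vanishes outside a set $S$ of size $s$. The matrix, the noise and the permutations are independent. Unmarked norms are Euclidean or operator norms.

### 2.1 THE ESTIMATORS

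Let $P$ be an orthogonal projection of rank $m$ with $P\mathbf 1=0$. With $b_j$ the $j$th column of $B$, define
$$\hat x\in\arg\min_x\ \frac{\|P(z-Bx)\|^2}{2mv}+\lambda\|x\|_1,\qquad
\hat x_{d,j}(P,\lambda):=\hat x_j+(1-\mu)\frac{b_j^\top P(z-B\hat x)}{\|Pb_j\|^2}.\tag{2}$$
These are the weights of Banerjee et al. [2026], with slackness $\mu=O(\sqrt{\log p/n})$. The correction is zero if $Pb_j=0$. Our results hold for every choice of minimizer.

**Multiple differencing (MD):** For a permutation $\pi$, put $m=n/2$ and
$$P_\pi:=\tfrac12\sum_{i=1}^m(e_{\pi(i)}-e_{\pi(m+i)})(e_{\pi(i)}-e_{\pi(m+i)})^\top.$$
Then (2) is the estimator (12)–(14) of Zantye et al. [2026], with $\lambda$ rescaled. MD draws $K$ independent uniform permutations and sets $P_k:=P_{\pi_k}$.

**Mean centering (MC):** Our baseline is the usual LASSO with an unpenalized intercept. It has $K=1$, $P_1=I-\mathbf 1\mathbf 1^\top/n$ and $m=n-1$.

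For either method, let $\bar x_d:=K^{-1}\sum_k\hat x_d(P_k,\lambda_k)$. We treat the two together by setting
$$(\gamma,\kappa):=(2\delta,\,1+1/K)\ \text{ for MD},\qquad(\gamma,\kappa):=(\delta,\,1)\ \text{ for MC}.$$
We measure error by $\mathrm{MSE}(x):=s^{-1}\sum_{j\in S}(x_j-x_j^*)^2$. Any error guarantee that holds for all coordinates must control this quantity.

### 2.2 A LOWER BOUND FOR ALL PENALTIES AND WEIGHTS

Put $G:=(B-\theta\mathbf 1\mathbf 1^\top)/\sqrt v$, $\xi:=\eta/\sqrt v$, $\omega^2:=\sigma^2/v>0$ and $\nu:=\sqrt{s/m}\to0$. For $u\in\mathbb R^s$, define
$$w_P(u):=\frac1mG_S^\top P(\xi+G_Su)-u,\qquad
\tau_*^2:=\min\Big\{\frac{\omega^2}{(1-\gamma)_+},\ \omega^2+\|x^*\|^2\Big\},$$
where $\omega^2/0=\infty$. The following decomposition is proved in Appendix S.5.3. "Overwhelming probability" is defined in Appendix S.5.1.

**Lemma 1** *Assume (1) and $\gamma\ne1$. Let $x^*=a\mathbf 1_S$ with $a>0$ and $\|x^*\|\ge\omega$. Fix one projection $P$ of either method. With overwhelming probability, for every $\lambda>0$ there are $b\in(0,a]$ and $\beta\ge0$ such that, with $\tau^2:=\omega^2+sb^2$:*

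*(a) $\big\|(\hat x_d(P,\lambda)-x^*)_S-w_P(b\mathbf 1)+\beta b\mathbf 1\big\|=o\big(\tau(\beta+\nu)\big)$;*

*(b) $\tau^2\ge(1-o(1))\tau_*^2$ and $sb^2\ge c\tau^2$, for a constant $c>0$.*

*The $o(\cdot)$ terms are uniform in $\lambda$ and $P$.*

**Remarks on Lemma 1:**

1. The number $b$ is the effective shrinkage, as in the state evolution of Donoho et al. [2011]. By (b), lowering $\lambda$ cannot push it below a floor.
2. Lowering $\lambda$ further produces the bias $-\beta b\mathbf 1$. This has the same direction for every pairing, so averaging cannot cancel it.

Our main result is proved in Appendix S.5.4.

**Theorem 1** *Let the conditions of Lemma 1 hold.*

*(a) Suppose $\log K=o(s)$. Let $\mathcal C$ be the convex hull of $\{\hat x_d(P_k,\lambda):k\le K,\ \lambda>0\}$. Then*
$$\inf_{x\in\mathcal C}\mathrm{MSE}(x)=(1+o_P(1))\,\frac{\kappa\tau_*^2}{n}.$$

*(b) Suppose $a/\sigma$ is at most a fixed power of $p$. Then, for every sequence $K$, MD satisfies*
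$$\inf_{\lambda_1,\dots,\lambda_K>0}\mathrm{MSE}(\bar x_d)\ge(1-o_P(1))\,\frac{\kappa\tau_*^2}{n}.$$

**Remarks on Theorem 1:**

1. The infima are taken after the data are drawn. Thus (a) covers cross-validation, data-dependent weights, the geometric median, and oracle selection of a pairing.
2. When $\gamma>1$, the error is at least $(1-o_P(1))\|x^*\|^2/n$. The value in (a) is then attained by taking $\lambda$ so large that $\hat x=0$.
3. The bound concerns this family of estimators and is not information-theoretic. It does not cover rules that leave the convex hull, such as coordinate-wise medians.

### 2.3 ASYMPTOTIC NORMALITY ABOVE THE THRESHOLD

The next theorem allows arbitrary signs and magnitudes. It is proved in Appendix S.5.5.

**Theorem 2** *Assume (1) and $\gamma<1$, and let $x^*$ be any deterministic $s$-sparse signal. Fix $\varepsilon>0$. Use the same penalty $\lambda$ for all $k$, and define $\tau$, by*
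$$\lambda^2=(1+\varepsilon)\frac{2\omega^2\log(p/s)}{m(1-\gamma)},\qquad \tau^2:=\omega^2+\sum_j\min\{(x_j^*)^2,\lambda^2\}.$$
*Then $\tau^2\le(1+\varepsilon)\omega^2/(1-\gamma)$ for large $n$, and the following hold.*

*(a) If $\log K=o(s)$, then $\mathrm{MSE}(\bar x_d)=(1+o_P(1))\kappa\tau^2/n$.*

*(b) If $K$ is fixed, then for every deterministic sequence of coordinates $j$,*
$$\sqrt{n/\kappa}\;(\bar x_{d,j}-x_j^*)/\tau\ \xrightarrow{\mathcal L}\ \mathcal N(0,1).$$

*(c) The first fit gives a consistent variance estimate: $\|P_1(z-B\hat x)\|^2/(mv)=(1+o_P(1))\tau^2$.*

**Remarks on Theorem 2:**

1. The normality proof of Zantye et al. [2026] needs $n\gg s^2\log^2p$. Here $n\sim c\,s\log(p/s)$ suffices for any $c>4$. Our probability includes the randomness of $B$, and our penalty uses $s$ and $\sigma$.
2. Their variance formula accounts for the term $\omega^2$ of $\tau^2$. In regime (1), confidence intervals also need the second term, which (c) includes.

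### 2.4 THE NUMBER OF PAIRINGS NEEDED BELOW THE THRESHOLD

A rare pairing can be much better than a typical one. Take $\sigma=0$. Say that $\pi$ *succeeds* if $x^*$ is the unique minimizer of $\|x\|_1$ subject to $P_\pi Bx=P_\pi z$. The following theorem is proved in Appendix S.5.6.

**Theorem 3** *Assume (1) with $1/2<\delta<1$. Let $x^*\ge0$ have exactly $s$ non-zero elements, and put*
$$\Gamma(\delta):=\frac14\log\frac1{4\delta(1-\delta)}.$$
*The probability that at least one of $\pi_1,\dots,\pi_K$ succeeds tends to 0 if $\limsup n^{-1}\log K<\Gamma(\delta)$. It tends to 1 if $\liminf n^{-1}\log K>\Gamma(\delta)$.*

**Remark on Theorem 3:** Suitable sets of $n/2$ differences therefore exist all the way down to the threshold of MC. They form an exponentially small fraction of all pairings.

## 3 COMPARISON OF THE METHODS

Table 1 evaluates Theorem 1(a) when $\|x^*\|/\sigma\to\infty$. Its entries are asymptotic values, not simulation results.

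Table 1: Limit of the optimal MSE, in units of $\sigma^2/(nv)$.

| $n/(s\log(p/s))$ | MD, $K=1$ | MD, $K=20$ | MD, $K\to\infty$ | MC |
|---|---|---|---|---|
| 20 | 2.50 | 1.31 | 1.25 | 1.11 |
| 8 | 4.00 | 2.10 | 2.00 | 1.33 |
| 5 | 10.00 | 5.25 | 5.00 | 1.67 |
| 3 | $\infty$ | $\infty$ | $\infty$ | 3.00 |

For $\delta<1/2$, the ratio of the two optimal errors is $(1+1/K)(1-\delta)/(1-2\delta)$. It is near one for small $\delta$ and large $K$, and unbounded as $\delta\uparrow1/2$. In the last row, Theorem 3 puts the critical number of pairings at $(9/8)^{n/4+o(n)}$.

## 4 CONCLUSION

For Bernoulli matrices in regime (1), averaging over pairings removes the factor two in the variance but leaves the factor two in the sample threshold. Neither tuning nor convex aggregation of $e^{o(s)}$ pairings changes this. Mean centering avoids both losses, and its dependent rows do not prevent asymptotic normality. Correlated columns and non-convex aggregation rules remain open.

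# Appendix

## S.5 PROOFS OF THEORETICAL RESULTS

### S.5.1 NOTATION AND STANDARD TOOLS

Write $L:=\log(p/s)$, $T:=\sqrt{2L}$, $X:=PG_S$, $H:=G_{S^c}$ and $\bar P:=K^{-1}\sum_kP_k$. Then $T^2\nu^2\to\gamma$. Our projections satisfy $\|Py\|_\infty\le2\|y\|_\infty$, so $X$ has bounded entries. Constants $c,C$ depend only on the fixed parameters.

Put $\ell:=\log(pK)$ when $\log K=o(s)$ is assumed, and $\ell:=\log p$ otherwise. An event holds *with overwhelming probability* (w.o.p.) if, for every fixed $M$, it fails with probability at most $e^{-M\ell}$ for large $n$. Failure probabilities and $o(\cdot)$ terms are uniform in $P$ and $x^*$.

Suppose a bound with tolerance $\varepsilon$ fails with probability at most $e^{-c(\varepsilon)s}$, for each fixed $\varepsilon>0$ and large $n$. Since $\ell=o(s)$, letting $\varepsilon\to0$ slowly shows that it holds w.o.p. with tolerance $o(1)$. We use this without further comment.

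We need three published results.

**(F1)** [Rudelson and Vershynin, 2013] If $g$ has independent, centered, unit-variance, uniformly sub-Gaussian entries, then
$$\Pr(|g^\top Mg-\operatorname{tr}M|>t)\le2\exp\{-c\min(t^2/\|M\|_F^2,\ t/\|M\|)\}.$$

**(F2)** [Jeong et al., 2022] Let $A$ have independent, centered, isotropic, uniformly sub-Gaussian rows. Let $M$ be fixed, and let $\mathcal T$ be a subset of the unit ball with Gaussian width $w(\mathcal T)$. With probability at least $1-3e^{-t^2}$,
$$\sup_{d\in\mathcal T}\big|\|MAd\|-\|M\|_F\|d\|\big|\le C\|M\|(w(\mathcal T)+t).$$

**(F3)** [Blumer et al., 1989] With probability at least $1-e^{-t}$, an i.i.d. sample in $\mathbb R^n$ of size at least $Cq^{-1}(n\log(2/q)+t)$ meets every half-space of probability at least $q$.

The set $\{\|d\|\le1,\ \|d\|_1\le\sqrt k\}\subset\mathbb R^p$ has width $O(\sqrt{k\log(2p/k)})$. Hence $\{\|d\|\le1,\ \|d_{S^c}\|_1\le\sqrt{s/L}\}$ has width $O(\sqrt s)$. By (F2) and homogeneity, w.o.p. all $d\in\mathbb R^p$ satisfy
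$$\big|\|PGd\|-\sqrt m\|d\|\big|\le C\sqrt s\|d\|+CT\|d_{S^c}\|_1.\tag{S.1}$$
In particular,
$$\sqrt m\|d\|\le C(\|PGd\|+T\|d_{S^c}\|_1),\tag{S.2}$$
$$\|G_J^\top PG_J/m-I\|=O(\nu)\quad\text{for all }J\text{ with }|J\setminus S|=O(s/L).\tag{S.3}$$

For a LASSO solution, write $h:=\hat x-x^*$ and $r:=P(\xi-Gh)$. The optimality condition is $G^\top r/m\in\lambda\,\partial\|\hat x\|_1$. By (F1), w.o.p. $\|PG_j\|^2/m=1+o(\nu)$ for all $j$. Also $\mu=o(\nu)$. Therefore
$$\|(\hat x_d-x^*)_S-e\|\le o(\nu)\,\|X^\top r/m\|,\qquad\text{where } e:=h_S+X^\top r/m.\tag{S.4}$$

### S.5.2 BASIC LEMMAS ON THE COLUMNS

The first two lemmas compare the columns outside $S$ with a Euclidean ball of radius $T$.

**Lemma SL.2** *For a fixed unit vector $y$, with probability at least $1-e^{-3s}$, all $f$ satisfy*
$$\langle y,Hf\rangle\le(1+CT\|y\|_3^3)\,T\|f\|_1+C\sqrt s\|f\|.$$

**Proof:** For all real $t$ we have $\log\mathbb Ee^{tG_{11}}\le t^2/2+C_1|t|^3$. Put $T':=(1+C_1T\|y\|_3^3)T$ and $W_j:=\langle y,G_j\rangle$. For $x\ge0$, Chernoff's bound at $t=T$ gives
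$$\Pr(|W_j|>T'+x)\le2(s/p)e^{-Tx}.$$
Hoeffding's inequality gives the alternative bound $2e^{-2vx^2}$. Use the first for $x\le T/\sqrt{2v}$ and the second otherwise. In both cases the probability is at most $2(s/p)e^{-vx^2}$.

Integration yields $\mathbb E\exp\{\frac v2(|W_j|-T')_+^2\}\le1+2s/p$. By independence and Markov's inequality, $\sum_{j\notin S}(|W_j|-T')_+^2\le10s/v$ with probability at least $1-e^{-3s}$. The Cauchy–Schwarz inequality completes the proof. ■

**Lemma SL.3** *Fix a sequence $\varepsilon_n\to0$. W.o.p., for all $r\in\mathbb R^n$ and all $y$ with $\|y\|\le1$ and $T\|y\|_\infty\le\varepsilon_n$,*
$$T\langle y,r\rangle\le(1+o(1))\|H^\top r\|_\infty.$$

**Proof:** We use the half-space approach to random polytopes (see Guédon et al. [2022]), keeping the sharp constant. Fix $\varepsilon\in(0,1)$, $y$ and $r\ne0$. Change the Bernoulli parameters, each by $o(1)$, so that a column $G_j$ has mean $(1-\varepsilon)Ty$. Call this product law $\mathbb Q$.

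Under $\mathbb Q$, the variable $W:=\langle G_j-(1-\varepsilon)Ty,r\rangle$ is centered and satisfies $\mathbb EW^4\le C(\mathbb EW^2)^2$. Hölder's inequality gives
$$\mathbb Q(W\ge0)\ge(\mathbb EW^2)^2/(4\mathbb EW^4)\ge c.$$
The log-likelihood ratio of $\mathbb Q$ to the original law has $\mathbb Q$-mean at most $(1+o(1))(1-\varepsilon)^2L$ and variance $O(L)$. It is therefore at most $(1-\varepsilon)L$ with $\mathbb Q$-probability $1-o(1)$.

Hence the half-space $\{W\ge0\}$ has original probability at least $q:=(c/2)e^{-(1-\varepsilon)L}$, uniformly in $y$ and $r$. Now
$$(p-s)q\asymp se^{\varepsilon L}\gg sL^2\asymp n\log(2/q).$$
By (F3) with $t=s$, every one of these half-spaces contains a column of $H$. ■

**Lemma SL.4** *Let $0\preceq P,P'\preceq I$ be fixed matrices of trace $m$, and fix $u,u'\in\mathbb R^s$. Put $\tau^2:=\omega^2+\|u\|^2$ and $\zeta:=\xi+G_Su$, and define $\tau',\zeta'$ likewise. W.o.p.,*
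$$\|\zeta\|_\infty=o(\tau\sqrt s),\qquad\|P\zeta\|^2=(1+o(1))\tau^2\operatorname{tr}P^2,$$
$$\langle w_P(u),w_{P'}(u')\rangle=\frac{s}{m^2}\Big\{\operatorname{tr}(PP')(\omega^2+\langle u,u'\rangle)+o(n\tau\tau')\Big\}.\tag{S.5}$$
*These statements also hold simultaneously for all $u=b\mathbf 1$ and $u'=b'\mathbf 1$. For such $u$, moreover, $\langle w_P(u),\mathbf 1\rangle=o(\tau\nu\sqrt s)$.*

**Proof:** The first bound follows from sub-Gaussian tails. Applying (F1) to the entries of $(\xi/\omega,G_S)$ gives
$$\langle P\zeta,P'\zeta'\rangle=\operatorname{tr}(PP')(\omega^2+\langle u,u'\rangle)+o(n\tau\tau').\tag{S.6}$$
This proves the second statement, since $\operatorname{tr}P^2\ge m^2/n$.

For (S.5), split $S$ into a fixed number $M$ of nearly equal blocks. The part of $w_P(u)$ on a block $J$ is
$$G_J^\top P(\zeta-G_Ju_J)/m+(G_J^\top PG_J/m-I)u_J.$$
By (F2) with the fixed matrix $P^{1/2}$, the second terms together have norm at most $C\tau\nu/\sqrt M$.

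In the first term, $y:=P(\zeta-G_Ju_J)$ and its counterpart $y'$ are independent of $G_J$. Conditional use of (F1) gives
$$\langle G_J^\top y,G_J^\top y'\rangle=|J|\{\langle y,y'\rangle+o(\|y\|\|y'\|)\}.$$
Evaluate $\langle y,y'\rangle$ by (S.6), with the block $J$ of $u,u'$ set to zero, and sum over the blocks. This gives (S.5) up to an error $O(M^{-1/2}\nu^2\tau\tau')$, and $M$ is arbitrary.

The same calculations apply with $\xi$ omitted from either argument. Bilinearity then gives uniformity in $b,b'$. Finally, with $g:=G_S\mathbf 1/\sqrt s$,
$$\langle w_P(b\mathbf 1),\mathbf 1\rangle/\sqrt s=g^\top P\xi/m+b\sqrt s\,(g^\top Pg/m-1),$$
which is $o(\tau\nu)$ by (F1). ■

### S.5.3 PROOF OF LEMMA 1

**Step 1: an event that does not involve $\lambda$.** For $b\in(0,a]$, put
$$u:=b\mathbf 1,\quad y:=P\xi+Xu,\quad Y:=\|y\|,\quad y_0:=y/Y,\quad w:=w_P(u).$$
Lemma SL.4 gives $Y=(1+o(1))\tau\sqrt m$, $\|y_0\|_\infty=o(\nu)$ and $\|w\|\le C\tau\nu$, uniformly in $b$.

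Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\operatorname{range}(X)$, with $|\mathcal N|\le5^s$. By (S.3) and the bounded entries of $X$, every $y_1\in\mathcal N$ has $\|y_1\|_\infty\le C\nu$. For $0\le\varepsilon\le1/2$ it follows that
$$T\|y_0+\varepsilon y_1\|_3^3\le o(1)+C\varepsilon^3,\qquad\|y_0+\varepsilon y_1\|\le1+\varepsilon\langle y_0,y_1\rangle+\varepsilon^2/2.$$
These vectors depend only on $(G_S,\xi)$, which is independent of $H$.

Apply Lemma SL.2 with a union bound over $\mathcal N$ and over a $p^{-2}$-net of the circular arc traced by $y_0$. The discretization error is negligible because $\|H\|\le Cp$. For each fixed $\varepsilon$, w.o.p. all $b$, all $y_1\in\mathcal N$ and all $f$ satisfy
$$\langle y_0+\varepsilon y_1,Hf\rangle\le\{1+\varepsilon\langle y_0,y_1\rangle+C\varepsilon^2+o(1)\}T\|f\|_1+C\sqrt s\|f\|.\tag{S.7}$$
We also assume (S.1)–(S.4) and the event of Lemma SL.3. The remaining steps are deterministic.

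**Step 2: the effective penalty.** Given $\lambda$ and $\hat x$, set
$$q:=PHh_{S^c},\quad N:=T\|h_{S^c}\|_1,\quad\rho:=m\lambda/T+N,\quad\alpha:=N/\rho\in[0,1).$$
Let $R:=r/(1-\alpha)$ and $\lambda_e:=\lambda/(1-\alpha)=T\rho/m$. Choose $b:=\min(a,\lambda_e)$, and put $d:=\hat x-(a-b)\mathbf 1_S$. Then
$$y-r=PGd=Xd_S+q.$$
Optimality gives $\langle q,R\rangle=\alpha\rho^2$ and $\|H^\top R\|_\infty\le T\rho$. By Lemma SL.3,
$$\langle y,R\rangle\le(1+o(1))\rho Y.\tag{S.8}$$

The vectors $X^\top R/m$ and $u$ are subgradients of $\lambda_e\|\cdot\|_1$ at $\hat x_S$ and $(a-b)\mathbf 1$ respectively. Since $X^\top y/m=u+w$, monotonicity of subgradients gives
$$\langle Xd_S,R-y\rangle\ge-m\|d\|\|w\|.$$
Substituting $Xd_S=-(1-\alpha)(R-y)+\alpha y-q$, the left side equals
$$-(1-\alpha)\|R-y\|^2+\alpha\langle y,R\rangle-\alpha Y^2-\alpha\rho^2+\langle q,y\rangle.$$
Define
$$U_1:=(1-\alpha)\|R-y\|,\qquad U_2:=\sqrt\alpha\,|\rho-Y|,\qquad D:=N-\langle q,y_0\rangle.$$
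Using (S.8) and $N=\alpha\rho$, we obtain the key inequality
$$U_1^2+U_2^2+YD\le o(NY)+CY\sqrt s\|d\|.\tag{S.9}$$

**Step 3: bounding the remainders.** We have $\|PGd\|\le U_1+\alpha Y\le U_1+U_2+N$. By (S.2),
$$\sqrt s\|d\|\le C\nu(U_1+U_2+N).\tag{S.10}$$
Taking $\varepsilon=0$ in (S.7) gives $D\ge-o(N)-C\sqrt s\|d\|$. Insert both bounds in (S.9) and solve the quadratic inequality:
$$U_1^2+U_2^2\le C\nu^2Y^2+o(NY).\tag{S.11}$$
Put $Z:=N+\nu Y$, and note that $\nu\sqrt{NY}\le N+\nu^2Y$. Then (S.10) gives $\sqrt s\|d\|=o(Z)$, and (S.9) gives $D\le o(Z)$.

For fixed $\varepsilon>0$, (S.7) now yields
$$\langle q-Ny_0,y_1\rangle\le C\varepsilon N+o(Z)/\varepsilon\qquad(y_1\in\mathcal N).$$
Since $\varepsilon$ is arbitrary, $\|X^\top(q-Ny_0)\|=o(\sqrt m\,Z)$.

**Part (a):** Set $\beta:=N/Y$, so that $Z/\sqrt m\asymp\tau(\beta+\nu)$. The vector $e$ of (S.4) satisfies
$$e=w-X^\top q/m-(X^\top X/m-I)d_S.$$
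By Step 3 and (S.3), it differs from $w-\beta(u+w)$ by a vector of norm $o(Z/\sqrt m)$. Also $\beta\|w\|=o(\beta\tau)$. Finally, $X^\top r/m=e-d_S+u$, so the remainder in (S.4) is $o(\tau(\beta+\nu))$. This proves (a).

**Part (b):** Suppose $\rho\le(1-\varepsilon)Y$ for a fixed $\varepsilon>0$. Then $N\le\alpha Y$ and $U_2^2\ge\varepsilon^2\alpha Y^2$. So (S.11) forces $\alpha=o(1)$, and then $\|R-y\|=o(Y)$. This contradicts (S.8) for large $n$. Hence $\rho\ge(1-o(1))Y$, which implies
$$s\lambda_e^2\ge(\gamma-o(1))\tau^2.$$
If $b=a$, both claims are immediate from $sa^2\ge\omega^2$. Otherwise $b=\lambda_e$, so $\tau^2-\omega^2=sb^2\ge(\gamma-o(1))\tau^2$. This is impossible for $\gamma>1$, and it gives both claims for $\gamma<1$. ■

### S.5.4 PROOF OF THEOREM 1

For MD, write $P_k=(I-M_k)/2$, where $M_k$ swaps the members of each pair. Then
$$\operatorname{tr}(P_kP_l)=\{n+\operatorname{tr}(M_kM_l)\}/4.$$
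The trace $\operatorname{tr}(M_kM_l)$ is non-negative. It equals $n$ if $k=l$, and it has mean $n/(n-1)$ otherwise. By Markov's inequality, with probability tending to one,
$$\min_k\operatorname{tr}(P_k\bar P)\ge\kappa m^2/n,\qquad\operatorname{tr}\bar P^2=(1+o(1))\kappa m^2/n.\tag{S.12}$$
This also holds for MC. We condition on projections satisfying (S.12).

**A common test direction.** Define $b_*>0$ by $\omega^2+sb_*^2=\tau_*^2$, so that $sb_*^2\ge c\tau_*^2$. Put $t:=w_{\bar P}(b_*\mathbf 1)$. By Lemma SL.4, w.o.p.,
$$\|t\|^2=(1+o(1))s\kappa\tau_*^2/n,\qquad\langle t,\mathbf 1\rangle=o(\sqrt s\|t\|).$$
Fix $\varepsilon>0$ and let $\psi:=t/\|t\|-\varepsilon\mathbf 1/\sqrt s$.

Call $k$ *good* if the conclusions of Lemma 1 hold for $P_k$, and those of Lemma SL.4 hold for $(P_k,\bar P)$. Take a good $k$ and any $\lambda$, with $b,\beta,\tau$ from Lemma 1. Part (b) of that lemma gives
$$A:=(\omega^2+sbb_*)/\tau_*^2\ \ge\ \max\{1-o(1),\ c\tau/\tau_*\}.$$
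Part (a), together with (S.5) and (S.12), gives
$$\langle(\hat x_d(P_k,\lambda)-x^*)_S,\psi\rangle\ge(1-o(1))A\|t\|+(\varepsilon-o(1))\beta b\sqrt s-o(\tau\beta)-o(\tau\nu).$$
The second term absorbs $o(\tau\beta)$, because $b\sqrt s\ge c\tau$. The first absorbs $o(\tau\nu)$, because $A\|t\|\ge c\tau\nu$. Thus, uniformly over good $k$ and all $\lambda$,
$$\langle(\hat x_d(P_k,\lambda)-x^*)_S,\psi\rangle\ge(1-o(1))\|t\|.\tag{S.13}$$

**Part (a):** W.o.p. every $k$ is good. Inequality (S.13) is linear in the estimate, so it holds throughout $\mathcal C$. Since $\|\psi\|\le1+\varepsilon$ and $\varepsilon$ is arbitrary, the lower bound follows.

For the upper bound, take $\lambda$ so large that every LASSO fit vanishes. By (S.4), the averaged error on $S$ is $w_{\bar P}(a\mathbf 1)$ up to a relative error $o(1)$. By (S.5), its MSE is $(1+o(1))\kappa(\omega^2+\|x^*\|^2)/n$. When $\gamma<1$, the other term of $\tau_*^2$ is supplied by Theorem 2(a) with $\varepsilon\downarrow0$. The proof of Theorem 2 does not use Theorem 1.

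**Part (b):** For every fixed $M$, Markov's inequality shows that the fraction of bad indices is at most $p^{-M}$ with probability tending to one. Since $\|t\|\ge\omega/p$, it suffices to bound all errors by $\omega p^C$, uniformly in the pairing and in $\lambda$.

Lemma SL.3 with $y=\pm(\nu/n)e_i$ gives $\|r\|_\infty\le Cn\|H^\top r\|_\infty$ for all $r$. By linear programming duality, $\xi=Hf$ for some $f$ with $\|f\|_1\le Cn\|\xi\|_1$. The vector $(x_S^*,f)$ has zero residual for every pairing, so
$$\|\hat x\|_1\le\|x^*\|_1+\|f\|_1.$$
Comparison with the zero vector shows that the LASSO residual has norm at most $\|Gx^*+\xi\|$. Also $\|P_\pi G_j\|^2$ is either zero or at least $1/(2v)$. Since $\|\xi\|_1=O_P(n\omega)$, these bounds give the required polynomial estimate. Averaging (S.13) over the good indices completes the proof. ■

### S.5.5 PROOF OF THEOREM 2

Condition on projections satisfying (S.12), and fix one of them. Let $u$ be $x_S^*$ clipped coordinate-wise to $[-\lambda,\lambda]$. Then
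$$\tau^2=\omega^2+\|u\|^2\le\omega^2+s\lambda^2=(1+\varepsilon\gamma+o(1))\,\omega^2/(1-\gamma),$$
which proves the first claim.

Put $y:=P\xi+Xu$, $Y:=\|y\|$ and $w:=w_P(u)$. By Lemma SL.4, w.o.p. $Y=(1+o(1))\tau\sqrt m$ and $\|y\|_\infty=o(\nu Y)$. Hence $m\lambda\ge(1+2\varepsilon')TY$ for a constant $\varepsilon'>0$.

**Distance from soft thresholding.** Let $d:=h+u$, with $u$ padded by zeros, so that $r=y-PGd$. Put $U:=\|PGd\|$ and $N:=T\|d_{S^c}\|_1$. Optimality and monotonicity of subgradients give
$$U^2+m\lambda\|d_{S^c}\|_1\le m\langle d_S,w\rangle+\langle y,Hd_{S^c}\rangle.$$
By Lemma SL.2, (S.5) and (S.2),
$$U^2+\varepsilon'YN\le CY\sqrt s\|d\|\le C\nu Y(U+N).$$
Therefore
$$\|r-y\|\le C\nu Y,\qquad N\le C\nu^2Y,\qquad\|d\|\le C\tau\nu.\tag{S.14}$$
The first of these bounds proves part (c).

**False positives.** Let $f:=\operatorname{sign}(\hat x_{S^c})$ have $k$ non-zero entries. By optimality, Lemma SL.2, (S.1) and (S.14),
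$$m\lambda k=\langle PHf,y-PGd\rangle\le(1+o(1))YTk+CY\sqrt{sk}+C\nu Y(\sqrt{mk}+Tk).$$
Thus $\varepsilon'Tk\le C\sqrt{sk}$, that is, $k=O(s/L)$.

**Part (a):** We can now apply (S.3) to $S\cup\operatorname{supp}(d)$. It gives
$$\|e-w\|=\|X^\top PGd/m-d_S\|\le C\tau\nu^2.$$
Use (S.4) and average over the projections. The error $(\bar x_d-x^*)_S$ differs from $w_{\bar P}(u)$ by $o(\tau\nu)$ in norm. Now apply (S.5) and (S.12).

**Part (b):** We leave out one column, as in Javanmard and Montanari [2018]. Let $\hat x^{(j)}$ be the LASSO fit with its $j$th coordinate held at $x_j^*$. Its residual $r^{(j)}$ is independent of $G_j$.

Let $\zeta^{(j)}:=\xi+\sum_{l\in S\setminus\{j\}}G_lu_l$. The preceding argument applies to the problem without column $j$. So this fit has $O(s/L)$ false positives, and $\|r^{(j)}-P\zeta^{(j)}\|\le C\nu Y$. By independence,
$$G_j^\top r^{(j)}=G_j^\top P\zeta^{(j)}+o_P(\tau\sqrt m)=O_P(\tau\sqrt m).\tag{S.15}$$

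Put $f:=\hat x-\hat x^{(j)}-h_je_j$. Then $f_j=0$ and $r=r^{(j)}-h_jPG_j-PGf$. Monotonicity in the coordinates other than $j$ gives
$$\|PGf\|^2\le|h_j|\,|G_j^\top PGf|.$$
By (S.3), $\|PGf\|^2\ge m\|f\|^2/2$ and $|G_j^\top PGf|\le C\nu m\|f\|$. It follows that $\|f\|\le C\nu|h_j|$ and $|G_j^\top PGf|\le Cs|h_j|$.

Now consider the identity
$$h_j\|PG_j\|^2+G_j^\top r=G_j^\top r^{(j)}-G_j^\top PGf.$$
Since $|G_j^\top r|\le m\lambda$, it first shows that $h_j=O_P(\lambda)$. Its last term is then $O_P(s\lambda)=o_P(\tau\sqrt m)$. The slackness changes the estimate by $O(\mu\lambda)=o(\tau/\sqrt m)$.

Divide by $\|PG_j\|^2$, use (S.15), and average over the $K$ projections:
$$\bar x_{d,j}-x_j^*=G_j^\top\bar P\zeta^{(j)}/m+o_P(\tau/\sqrt n).$$
Since $\lambda=o(\tau)$, Lemma SL.4 and (S.12) give
$$\|\bar P\zeta^{(j)}\|^2/m^2=(1+o_P(1))\kappa\tau^2/n,\qquad\|\bar P\zeta^{(j)}\|_\infty=o_P(\|\bar P\zeta^{(j)}\|).$$
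Lyapunov's central limit theorem, applied conditionally on $\zeta^{(j)}$, completes the proof. ■

### S.5.6 PROOF OF THEOREM 3

Put $g:=G_S\mathbf 1/\sqrt s$, so that $\|g\|_\infty=o(\sqrt s)$ w.o.p. We will see that success is governed by the size of $\|P_\pi g\|^2$ relative to $\delta n$.

**Lemma SL.5** *For $1/2<t<1$ and uniform $\pi$,*
$$n^{-1}\log\Pr(\|P_\pi g\|^2\ge tn\mid g)\to-\Gamma(t)\quad\text{in probability}.$$

**Proof:** Suppose $(W,W')$ has standard normal marginals and $\mathbb E(W-W')^2=4t$. Its correlation is then $1-2t$. By the maximum entropy property of the Gaussian law, its mutual information is at least $2\Gamma(t)$, with equality for a Gaussian pair.

Fix $\varepsilon>0$. Divide $\mathbb R$ into $M$ intervals of equal normal probability. For large $M$, there is a function $\phi$, constant on each interval, with $\mathbb E(W-\phi(W))^2<\varepsilon^2$. The $g_i$ are i.i.d., uniformly sub-Gaussian and asymptotically normal. So with probability tending to one, each interval contains $n/M+o(n)$ of them, and $\|g-\phi(g)\|\le\varepsilon\sqrt n$. Fix such a $g$.

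Let $F$ be the empirical law of the $m$ ordered pairs of interval labels formed by $\pi$. There are polynomially many possible $F$. The probability of each is a ratio of multinomial coefficients, equal to
$$\exp\{-m(2\log M-\operatorname{Ent}F)+o(n)\},\tag{S.16}$$
where $\operatorname{Ent}$ is Shannon entropy. Moreover, $\|P_\pi g\|/\sqrt n$ is within $\varepsilon$ of $\frac12\{\mathbb E_F(\phi-\phi')^2\}^{1/2}$, where $\phi,\phi'$ are the values of $\phi$ on the two labels.

*Upper bound.* Take the most likely $F$ compatible with the event. Symmetrize it, which cannot lower its entropy, and pass to a limit point. The marginals are now uniform. Draw two labels from this law, and then independent normal variables conditioned to lie in those intervals.

The resulting pair has standard normal marginals and mutual information $2\log M-\operatorname{Ent}F$. It also satisfies $\mathbb E(W-W')^2\ge4(\sqrt t-2\varepsilon)^2$. Since $\Gamma$ increases on $(1/2,1)$, the probability of the event is at most $\exp\{-n\Gamma((\sqrt t-2\varepsilon)^2)+o(n)\}$.

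*Lower bound.* Take the label law of the Gaussian pair with $\mathbb E(W-W')^2=4(\sqrt t+3\varepsilon)^2$. It can be realized up to $o(1)$ by forming all but $o(n)$ of the prescribed pairs and pairing the rest arbitrarily. Every permutation with this $F$ belongs to the event, for large $n$. Passing to labels cannot increase mutual information. So (S.16) is at least $\exp\{-n\Gamma((\sqrt t+3\varepsilon)^2)-o(n)\}$.

Letting $\varepsilon\downarrow0$ completes the proof. ■

**Too few pairings.** Suppose $\pi$ succeeds. Duality provides $r\in\operatorname{range}(P_\pi)$ with $G_S^\top r=\mathbf 1$ and $\|H^\top r\|_\infty\le1$. Thus $\langle P_\pi g,r\rangle=\sqrt s$.

The event of Lemma SL.3 does not depend on $\pi$. Applying it to $y=P_\pi g/\max(\|P_\pi g\|,\sqrt{n/2})$ gives
$$\max(\|P_\pi g\|^2,n/2)\ge(1-o(1))T^2s=(\delta-o(1))n.$$
Choose $t\in(1/2,\delta)$ with $\Gamma(t)>\limsup n^{-1}\log K$. Every successful pairing has $\|P_\pi g\|^2\ge tn$. By Lemma SL.5 and a union bound conditional on $g$, the probability of drawing one tends to zero.

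**Enough pairings.** Choose $t\in(\delta,1)$ with $\Gamma(t)<\liminf n^{-1}\log K$. By Lemma SL.5 and independence of the permutations, with probability tending to one some $P_k$ satisfies $\|P_kg\|^2\ge tn$. Let $P$ be the first such projection. Condition on $g$ and the permutations, which determine $P$.

Write $G_S=g\mathbf 1^\top/\sqrt s+G'$. Conditionally, the rows of $G'$ are independent, and each is a uniform permutation of a bounded vector with sum zero. Row $i$ has covariance $v_i(I-\mathbf 1\mathbf 1^\top/s)$. Since $\|g\|_\infty=o(\sqrt s)$, we have $v_i=1+o(1)$ uniformly.

These rows are also uniformly sub-Gaussian. Indeed, the entries of a random permutation are negatively associated [Joag-Dev and Proschan, 1983]. Hoeffding's exponential moment bound therefore applies separately to the positive and negative coefficients of any linear form.

Rescale row $i$ of $G'$ by $v_i^{-1/2}$. The rows of the rescaled $[G',H]$ are isotropic on $\{d:\mathbf 1^\top d_S=0\}$, so (F2) applies there. It also shows that the rescaling changes $G'$ by $o(\sqrt n)$ in norm. As in (S.1), w.o.p. all $d$ in this subspace satisfy
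$$\big|\|Q[G',H]d\|-\sqrt m\|d\|\big|\le o(\sqrt m)\|d\|+CT\|d_{S^c}\|_1,\tag{S.17}$$
both for $Q=P$ and for $Q=P-Pgg^\top P/\|Pg\|^2$.

Suppose now that $PGh=0$ and $\|x^*+h\|_1\le\|x^*\|_1$. Then $\mathbf 1^\top h_S\le-\|h_{S^c}\|_1$. Put $r:=\sqrt s\,Pg/\|Pg\|^2$. We have
$$G_S^\top r=\mathbf 1+G'^\top r,\qquad\|G'^\top r\|=O_P(\sqrt s\|r\|),\qquad T\|r\|\le\sqrt{\delta/t}+o(1),$$
where the middle bound follows from the conditional second moment. Lemma SL.2 applies to $r/\|r\|$, and gives
$$0=\langle r,Gh\rangle\le-\big(1-\sqrt{\delta/t}-o(1)\big)\|h_{S^c}\|_1+O_P(\sqrt s/T)\|h\|.$$
Hence $T\|h_{S^c}\|_1=O_P(\sqrt s)\|h\|$, uniformly over such $h$.

Write $h=h_0\mathbf 1_S/\sqrt s+d$ with $\mathbf 1^\top d_S=0$. Then
$$h_0Pg+P[G',H]d=0.$$
The second choice of $Q$ annihilates $Pg$, so (S.17) gives $\|d\|=O_P(\nu)\|h\|$. The first choice, with $\|Pg\|^2\ge tn$, then gives $|h_0|=O_P(\nu)\|h\|$. Since $\nu\to0$, with probability tending to one the only such $h$ is zero. The selected pairing therefore succeeds. ■
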